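# Constructive Provability Logic without Well-Foundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logics **CPL** and **CPL\*** of Simmons and Toninho have rules that inspect provability at accessible worlds, and they were defined only over converse well-founded accessibility relations. Working in a classical metatheory, we determine how far this restriction can be relaxed. For finite contexts, the rules of either logic can be satisfied together with weakening (including weakening at the current world), substitution, and conservativity over intuitionistic logic if and only if no world has two successors from which it can be reached again. Infinite chains and disjoint cycles are therefore allowed. On every other frame, the rules and weakening force some context of at most four non-clashing literals to prove falsehood. If provable judgments must also have well-founded derivations, the exact condition is acyclicity. If infinite contexts are admitted as well, it is converse well-foundedness.

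---

Suppose that two worlds $\alpha$ and $\beta$ are accessible from each other, and that we place one rule of a logic program at each:

$$(\neg\Box\mathsf p\supset \mathsf q)[\alpha]\qquad\qquad(\neg\Box\mathsf q\supset \mathsf p)[\beta]$$

In constructive provability logic [Simmons and Toninho 2012], $\Box\mathsf p$ says that $\mathsf p$ is provable at every accessible world, and $\neg\Box\mathsf p$ expresses negation as failure. Provability at a world is defined after provability at its successors. Here neither world can come first, so the logic gives this program no meaning. An infinite ascending chain of worlds is excluded for the same reason.

One might expect a paradox in both cases: the liar on a cycle, and Yablo's paradox on a chain. But the failure of one method of definition does not show that the rules are unsatisfiable. On the two-world frame above they can all be satisfied, conservatively over intuitionistic logic.

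Now add a third world $\gamma$, with $\alpha$ and $\gamma$ accessible from each other. From the hypothesis $\Diamond\mathsf q[\alpha]$, the elimination rule for possibility yields either a contradiction or a particular successor that proves $\mathsf q$. We will see that this successor has to be $\beta$ and no other. By symmetry, it also has to be $\gamma$ and no other.

This is the only obstruction. Call a frame *flat* if no world has two successors from which it can be reached again, or equivalently if distinct simple cycles are disjoint. Call a provability relation *adequate* if it satisfies the rules, weakening, substitution and conservativity, and *grounded* if its judgments are exactly those with well-founded derivations. We prove the following for both **CPL** and **CPL\***.

| Relation required | Contexts | It exists exactly on |
|---|---|---|
| adequate, with the rule $\Diamond E$ omitted | finite | all frames |
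| adequate | finite | flat frames |
| adequate and grounded | finite | acyclic frames |
| adequate and grounded | arbitrary | converse well-founded frames |

### Outline

Section 1 gives the definitions. Section 2 constructs an adequate relation on every flat frame, and Section 3 proves the matching impossibility result. Section 4 treats grounded relations. Section 5 considers logic programs and the effect of giving up weakening. Section 6 extends the classification to elimination rules more liberal than those of **CPL\***, and Section 7 concludes.

## 1. Reflection over an arbitrary accessibility relation

Propositions are built from countably many atoms using $\bot$, $\supset$, $\Diamond$ and $\Box$. We write $\neg A$ for $A\supset\bot$. We write $\vdash_i$ for intuitionistic derivability, with modal propositions treated as atoms.

A *frame* is any set $W$ with a binary relation $\prec$. If $w\prec v$, then $v$ is a *successor* of $w$. A world $x$ is *reachable* from $w$ if $w\prec^*x$, where $\prec^*$ is the reflexive and transitive closure. Mutually reachable worlds form a *component*. A world is *later* than $w$ if it is reachable from $w$ and lies outside the component of $w$.

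A successor of $w$ is *internal* if it lies in the component of $w$, and *external* otherwise. So a frame is flat when each world has at most one internal successor, and acyclic when no world has any.

A *context* $\Gamma$ is a set of hypotheses $A[w]$, finite unless we say otherwise. We put $\Gamma_w=\{A : A[w]\in\Gamma\}$. A *provability relation* is any set of judgments $\Gamma\vdash A[w]$.

### 1.1 The rules

Let $M$ range over $\bot$, $\Diamond A$ and $\Box A$. Given a provability relation, we say that

- $\Diamond A[w]$ is *backed* in $\Gamma$ if $\Gamma\vdash A[v]$ for some successor $v$ of $w$;
- $\Box A[w]$ is *backed* in $\Gamma$ if $\Gamma\vdash A[v]$ for every successor $v$ of $w$;
- $\bot[w]$ is never backed.

The natural deduction rules of Simmons and Toninho [2012, Figures 1 and 3] are then the following closure conditions.

- *hyp*: If $A[w]\in\Gamma$, then $\Gamma\vdash A[w]$.
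- ${\supset}I$: If $\Gamma,A[w]\vdash B[w]$, then $\Gamma\vdash (A\supset B)[w]$.
- ${\supset}E$: If $\Gamma\vdash (A\supset B)[w]$ and $\Gamma\vdash A[w]$, then $\Gamma\vdash B[w]$.
- $MI$: If $M[w]$ is backed in $\Gamma$, then $\Gamma\vdash M[w]$.
- $ME$: Suppose that $\Gamma\vdash M[w]$, and that $\Gamma\vdash C[u]$ holds provided $M[w]$ is backed in $\Gamma$. Then $\Gamma\vdash C[u]$.

The rule $ME$ covers $\bot E$, $\Diamond E$ and $\Box E$. Its side condition is $u=w$ in the tethered logic **CPL**, and $u\prec^*w$ in the de-tethered logic **CPL\***. Closure under the rules of **CPL\*** thus implies closure under those of **CPL**.

We use two immediate consequences of closure:

**(F1)** For fixed $\Gamma$ and $w$, the provable propositions are closed under $\vdash_i$. Indeed, intuitionistic theorems are provable in every context, and ${\supset}E$ is available.

**(F2)** If $M[w]$ is provable but not backed in $\Gamma$, then $\Gamma$ proves every proposition at $w$.

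### 1.2 Defining principles

A relation is *adequate* if it is closed under the rules and satisfies three principles.

- *Weakening principle*: If $\Gamma_w\subseteq\Gamma'_w$, and $\Gamma_x=\Gamma'_x$ for every $x\ne w$ reachable from $w$, then $\Gamma\vdash A[w]$ implies $\Gamma'\vdash A[w]$.
- *Substitution principle*: If $\Gamma\vdash A[w]$ and $\Gamma,A[w]\vdash C[u]$, then $\Gamma\vdash C[u]$, under the side condition of $ME$.
- *Conservativity principle*: If $\Gamma$ and $A$ contain no modalities and every $\Gamma_x$ is intuitionistically consistent, then $\Gamma\vdash A[w]$ if and only if $\Gamma_w\vdash_i A$.

On acyclic frames the first two are the principles of Simmons and Toninho. Their formulation of weakening has no need for the exception $x\neq w$. Applied literally to a world on a cycle, it would forbid adding hypotheses at that world.

We retain the ability to add a hypothesis at the world of the conclusion, which we call *local weakening*. Given the rules, it is equivalent to the converse of ${\supset}I$, so it belongs to the ordinary meaning of implication. Section 5 examines what happens without it.

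Some condition like conservativity is needed to exclude degenerate solutions. Fix a classical valuation on any frame, and let $\Gamma\vdash A[w]$ mean that $A$ is true at $w$ or that some hypothesis at a world reachable from $w$ is false. This satisfies the rules, but it proves $Q$ or $\neg Q$ from the empty context for every atom $Q$.

### 1.3 Derivations

Fix a relation $\vdash$ and use it to decide what is backed. The rules then become ordinary finitary rules. The rule $MI$ has no premises. A backed instance of $ME$ has the premises $\Gamma\vdash M[w]$ and $\Gamma\vdash C[u]$, and an unbacked instance has only the first.

A *derivation over* $\vdash$ is a finite tree of these rules. The relation is *grounded* if its judgments are exactly those that have derivations over it. On a converse well-founded frame, the original world-by-world definition produces a grounded relation.

### 1.4 A note on the metatheory

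We reason in classical set theory, and the proofs have not been machine-checked. We use the soundness and strong completeness of intuitionistic propositional logic for Kripke models, and the fact that an intuitionistically consistent set of propositions has a classical model.

## 2. Reflection on flat frames

Our construction reflects over provability along external edges. Along internal edges it unfolds the modalities, so that each component becomes a single intuitionistic theory.

The target language has an atom $Q_x$ for each atom $Q$ and world $x$, together with $\top$, $\bot$, $\supset$ and set-indexed $\bigwedge$ and $\bigvee$. We write $H\models\varphi$ if, in every intuitionistic Kripke model, every node that forces $H$ forces $\varphi$.

Fix $\Gamma$, and suppose for the moment that we know what it proves. Define

$$[\![Q]\!]_w=Q_w,\qquad [\![\bot]\!]_w=\bot,\qquad [\![A\supset B]\!]_w=[\![A]\!]_w\supset[\![B]\!]_w,$$

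$$[\![\Box A]\!]_w=\bigwedge_{w\prec v}\langle A\rangle_{w,v},\qquad\qquad[\![\Diamond A]\!]_w=\bigvee_{w\prec v}\langle A\rangle_{w,v},$$

where

$$\langle A\rangle_{w,v}=\begin{cases}[\![A]\!]_v&\text{if } v \text{ is internal},\\ \top&\text{if } v\text{ is external and }\Gamma\vdash A[v],\\ \bot&\text{if } v\text{ is external and }\Gamma\nvdash A[v].\end{cases}$$

Let $H_w$ be the set of all $[\![B]\!]_x$ such that $B[x]\in\Gamma$ and $x$ is in the component of $w$. We ask for a relation satisfying

$$\Gamma\vdash A[w]\iff H_w\models[\![A]\!]_w\ \text{ or }\ H_x\models\bot\text{ for some }x\text{ later than }w.\tag{$*$}$$

The second alternative is present for **CPL\*** and omitted for **CPL**.

Since there may be an infinite chain of components, we cannot solve $(*)$ by induction on the frame. We use the finiteness of the context instead.

**Lemma 1 (Existence and locality).** *On any frame, and for each finite $\Gamma$, exactly one set of judgments $\Gamma\vdash A[w]$ satisfies $(*)$. If $U\subseteq W$ is closed under reachability, then provability in $U$ depends only on the hypotheses located in $U$.*

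*Proof.* Call a component, and each of its worlds, *occupied* if it carries a hypothesis of $\Gamma$. Let $n(w)$ be the number of occupied components reachable from $w$. This number is finite and does not increase along $\prec^*$. If $w$ is occupied and $x$ is later than $w$, then $n(x)<n(w)$.

Observe that $[\![A]\!]_w$ depends only on the provability of proper subformulas of $A$ at worlds later than $w$.

Suppose provability is determined at all worlds with $n(x)<k$. If $w$ is occupied and $n(w)=k$, then provability at every later world is known, so $(*)$ determines provability at $w$.

Next consider simultaneously all unoccupied $w$ with $n(w)=k$. For these, $H_w$ is empty. Each $H_x$ with $x$ later than $w$ is either empty or belongs to an occupied world already treated. By the observation, $(*)$ now determines $\Gamma\vdash A[w]$ by induction on $A$.

This proves existence and uniqueness. The instances of $(*)$ at worlds of $U$ mention only worlds and hypotheses in $U$, so the last claim follows from uniqueness on the subframe $U$. ∎

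**Theorem 2 (Metatheory).** *On every frame, the relation defined by $(*)$ satisfies the three principles and is closed under all rules except possibly $\Diamond E$. On a flat frame it is also closed under $\Diamond E$, and hence is adequate.*

*Proof.* *Hypotheses, implication and weakening.* The worlds later than $w$ form a set closed under reachability. By Lemma 1, the hypotheses at those worlds determine both the translations in the component of $w$ and the sets $H_x$ for later $x$.

Adding $A[w]$ to $\Gamma$ therefore changes the right side of $(*)$ at $w$ only by adding $[\![A]\!]_w$ to $H_w$. Hypotheses at worlds not reachable from $w$ do not change it at all. This gives *hyp*, ${\supset}I$, ${\supset}E$ and weakening.

*The rules $MI$ and $ME$.* Suppose first that $\Gamma\vdash\bot[w]$. By $(*)$, everything is provable at $w$, and in **CPL\*** everything is provable at each $u\prec^*w$. Both rules then hold trivially.

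Suppose instead that $\Gamma\nvdash\bot[w]$. Then $H_w\not\models\bot$, and the second alternative of $(*)$ fails throughout the component of $w$. For every successor $v$ of $w$ we have

$$\Gamma\vdash A[v]\iff H_w\models\langle A\rangle_{w,v}.$$

For internal $v$ this holds because $H_v=H_w$. For external $v$ it holds because $H_w\not\models\bot$.

A conjunction is entailed exactly when all its members are, so $\Box A[w]$ is provable exactly when it is backed. Similarly, a backed $\Diamond A[w]$ is provable.

On a flat frame, every disjunct of $[\![\Diamond A]\!]_w$, with at most one exception, is $\top$ or $\bot$. The disjunction is thus equivalent to $\bot$ or to one of its disjuncts. If $H_w$ entails it, then $H_w$ entails a disjunct, and so $\Diamond A[w]$ is backed.

This proves $MI$. It also proves $ME$ in the stated cases, because once $M[w]$ is known to be backed, the second premise supplies the conclusion.

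*Substitution.* Let $\Gamma\vdash A[w]$. We check that the consequences of $\Gamma$ also solve $(*)$ for the context $\Gamma,A[w]$. Uniqueness then shows that the two contexts prove the same things at all worlds.

The only change to $(*)$ is the addition of $[\![A]\!]_w$ to the set $H_w$ shared by the component of $w$. If $H_w\models[\![A]\!]_w$, this changes no entailment. Otherwise we are in **CPL\***, and $H_x\models\bot$ for some later $x$. In that case every instance of $(*)$ that mentions $H_w$ is true both before and after the change.

*Conservativity.* Under the assumptions of the principle, each $H_x$ is a union of copies of consistent sets $\Gamma_y$, written in disjoint sets of atoms. It has a classical model, so the second alternative of $(*)$ never applies.

If $\Gamma_w\nvdash_iA$, take a Kripke countermodel for the atoms $Q_w$. For each $y\neq w$, interpret the atoms $Q_y$ at all nodes by a fixed classical model of $\Gamma_y$. This shows that $H_w\not\models[\![A]\!]_w$. The other direction is the soundness of $\vdash_i$. ∎

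On a finite flat frame, each translation simplifies to an ordinary formula no larger than the original. Working backwards through the components, we can decide a judgment with polynomially many intuitionistic provability queries. These are decidable in polynomial space [Statman 1979], and hence so is the judgment.

### 2.1 Example

Return to the opening program on the two-world cycle, and add a world $\delta$ whose only edge is $\delta\prec\alpha$. We obtain

$$H_\alpha=H_\beta=\{\neg\mathsf p_\beta\supset\mathsf q_\alpha,\ \ \neg\mathsf q_\alpha\supset\mathsf p_\beta\}.$$

This theory is consistent and entails neither atom. Inside the cycle, negation has become intuitionistic negation. The edge from $\delta$ is external, so $[\![\Box\mathsf q]\!]_\delta=\bot$ and $\neg\Box\mathsf q[\delta]$ is provable. Between components, negation as failure is retained.

The Löb rule, which infers the validity of $A$ from that of $\Box A\supset A$, is not retained in general. On a single reflexive world, $\Box A$ is equivalent to $A$.

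## 3. Reflection on all other frames

A *database* is a context of atoms and negated atoms that never contains both $Q[x]$ and $\neg Q[x]$. In an adequate relation, no database proves $\bot$ at any world. This section uses only that consequence of conservativity, and only for databases of at most four literals.

**Lemma 3 (Feedback).** *Let $\vdash$ satisfy the rules of **CPL** and local weakening, and suppose that no database of at most four literals proves $\bot$ at any world. Let $u$ be an internal successor of $w$, and let $Q$ be an atom. Then $u$ is the one and only successor $v$ of $w$ such that*

$$\Diamond Q[w]\vdash Q[v].$$

*Moreover, $\Diamond Q[w]\nvdash\bot[u]$.*

*Proof.* By (F2), every proposition $\Diamond B$ provable from a database of at most four literals is backed. In particular, no such database proves $\Diamond\bot$ anywhere.

Let $\Gamma$ be either empty or $\{\neg Q[v]\}$ for some $v\ne u$. We claim that

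$$\Gamma,\Diamond Q[w]\nvdash\Diamond\bot[w].\tag{$\dagger$}$$

Suppose otherwise, so that $\Gamma\vdash(\Diamond Q\supset\Diamond\bot)[w]$. Choose an atom $P\ne Q$ and put

$$X=(P\supset\Diamond Q)\supset\Diamond\bot.$$

Local weakening at $w$ and (F1) give $\Gamma,P[w]\vdash X[w]$.

Since $u$ is internal, there is a path of some length $k\ge0$ from $u$ to $w$. Applying $\Diamond I$ along it gives $\Gamma,P[w]\vdash\Diamond^kX[u]$. The conclusion is now at $u$, so we may weaken there:

$$\Delta\vdash\Diamond^kX[u],\qquad\text{where }\Delta=\Gamma,P[w],Q[u].$$

The context $\Delta$ is a database of at most three literals. Each of the $k$ diamonds is therefore backed in turn, and $\Delta\vdash X[y]$ for some world $y$. There are two cases.

- If $y=w$, then *hyp* and $\Diamond I$ give $\Delta\vdash\Diamond Q[w]$. By (F1), $\Delta\vdash\Diamond\bot[w]$.
- If $y\ne w$, then $\Delta,\neg P[y]$ is a database of at most four literals. It proves $X[y]$ by local weakening, and it proves $(P\supset\Diamond Q)[y]$ by (F1). So it proves $\Diamond\bot[y]$.

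Both conclusions are impossible, which establishes $(\dagger)$.

Apply $(\dagger)$ with $\Gamma$ empty. By (F2), some successor $v$ of $w$ satisfies $\Diamond Q[w]\vdash Q[v]$. By $\Diamond I$, no successor proves $\bot$ from this hypothesis.

Finally, let $v$ be any successor with $\Diamond Q[w]\vdash Q[v]$. Local weakening at $v$ and ${\supset}E$ give $\neg Q[v],\Diamond Q[w]\vdash\bot[v]$, and hence $\neg Q[v],\Diamond Q[w]\vdash\Diamond\bot[w]$. By $(\dagger)$, $v=u$. ∎

**Theorem 4 (Flatness is necessary).** *On a frame that is not flat, every relation satisfying the rules of **CPL** and local weakening proves $\bot$, at some world, from a database of at most four literals. Consequently, for either logic, a frame admits an adequate relation if and only if it is flat.*

*Proof.* Some world has two distinct internal successors, and the conclusion of Lemma 3 cannot hold for both. This proves the first statement. The second follows from it and Theorem 2. ∎

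## 4. Well-founded derivations

We next ask when the rules generate the relation that satisfies them.

**Lemma 5 (Derivations on acyclic frames).** *Let the frame be acyclic and let $\vdash$ satisfy weakening. Contexts may be infinite. A judgment $\Gamma\vdash A[w]$ has a derivation over $\vdash$ if and only if the right side of $(*)$, computed from $\vdash$, holds.*

*Proof.* Let $T_w$ consist of $\Gamma_w$, the modal propositions backed at $w$, and the negations of the remaining modal propositions. There are no internal successors, so $[\![M]\!]_w$ is equivalent to $\top$ if $M[w]$ is backed and to $\bot$ otherwise. By Kripke soundness and completeness, the right side of $(*)$ says:

> $T_w\vdash_iA$, or (in **CPL\***) $T_x\vdash_i\bot$ for some $x$ later than $w$.

Weakening, used in both directions, shows that hypotheses added at $w$ do not affect provability at later worlds. They therefore change neither the backing at $w$ nor any later $T_x$.

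Each member of $T_w$ has a derivation at $w$, from $\Gamma$ and from any extension of $\Gamma$ by hypotheses at $w$. We use *hyp*, or $MI$, or an unbacked $ME$ followed by ${\supset}I$. An intuitionistic proof of $A$ from $T_w$ thus yields a derivation. In **CPL\***, an inconsistent later $T_x$ likewise yields a derivation of $\bot[x]$, and $\bot E$ gives $A[w]$.

For the converse, we use induction on the derivation. The cases *hyp*, $MI$ and ${\supset}E$ are immediate. The case ${\supset}I$ follows from the remark on added hypotheses. A backed $ME$ has its conclusion among its premises.

In an unbacked $ME$ with premise $M[x]$, we have $T_x\vdash_i\neg M$. By the induction hypothesis, $T_x$ is inconsistent, or (in **CPL\***) $T_y$ is inconsistent for some $y$ later than $x$. The side condition of the rule then gives the required condition at $w$. ∎

**Theorem 6 (Grounded relations).** *For either logic, with finite contexts, a frame admits a grounded adequate relation if and only if it is acyclic. That relation is unique.*

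*Proof.* On an acyclic frame, Lemma 5 says that a relation with weakening is grounded exactly when it satisfies $(*)$. Existence and uniqueness follow from Lemma 1 and Theorem 2.

Now let $u$ be an internal successor of $w$, let $\vdash$ be adequate, and put $\Gamma=\{\Diamond Q[w]\}$. By Lemma 3, $\Gamma\vdash Q[u]$ and $\Gamma\nvdash\bot[u]$. We show that the first judgment has no derivation, using a variant of the slash of Kleene [1962] and Aczel [1968].

By recursion on $C$, call $C$ *good* if all of the following hold:

- $\Gamma\vdash C[u]$;
- $C$ is not the atom $Q$;
- if $C$ is $A\supset B$ and $A$ is good, then $B$ is good.

We claim that $C$ is good whenever $\Gamma,\Delta\vdash C[u]$ has a derivation and $\Delta$ is a finite set of good hypotheses at $u$. Every such judgment belongs to $\vdash$ by closure, so substitution gives $\Gamma\vdash C[u]$. For the other two conditions we use induction on the derivation.

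- For *hyp*, the members of $\Delta$ are good, and so is $\Diamond Q$ if $u=w$.
- For ${\supset}I$, assume that the antecedent is good, add it to $\Delta$, and apply the induction hypothesis.
- For ${\supset}E$, both premises are good, so the conclusion is good by definition.
- For $MI$, the conclusion is neither $Q$ nor an implication.
- For a backed $ME$, apply the induction hypothesis to the second premise.
- An unbacked $ME$ cannot occur. The same rule would give $\Gamma,\Delta\vdash\bot[u]$, and hence $\Gamma\vdash\bot[u]$.

Since $Q$ is not good, $\Gamma\vdash Q[u]$ has no derivation. ∎

The original relations are grounded and satisfy weakening [Simmons and Toninho 2012, Theorems 1 and 4]. By Lemmas 1 and 5, our construction therefore agrees with them on converse well-founded frames.

### 4.1 Infinite contexts

Lemma 1 depends on the finiteness of the context. Without it, a single infinite chain can carry the paradox of Yablo [1993].

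**Theorem 7 (Infinite contexts).** *For either logic, with arbitrary sets as contexts, a frame admits a grounded adequate relation if and only if it is converse well-founded.*

*Proof.* On a converse well-founded frame, well-founded induction proves Lemma 1 for arbitrary contexts. The proofs of Theorem 2 and Lemma 5 then apply unchanged.

Conversely, suppose that a grounded adequate relation exists. The proof of Theorem 6 excludes cycles. Suppose there is a chain $w_0\prec w_1\prec\cdots$, whose worlds are then distinct. Take distinct atoms $Z_n$ and $Y_{m,n}$ for $m\ge n$. Let $\Gamma$ contain, at each $w_n$, the hypotheses

$$\neg\Diamond Z_{n+1}\supset Y_{n,n},\qquad \Diamond Y_{m,n+1}\supset Y_{m,n}\ \ (m>n),\qquad Y_{m,n}\supset Z_n\ \ (m\ge n).$$

Every set $T_x$ of Lemma 5 is consistent, as we see by making all ordinary atoms true. So provability at $x$ is intuitionistic derivability from $T_x$. That set decides all modal propositions, and its hypotheses reduce to facts and implications between atoms. In particular, $Z_n$ and $Y_{m,n}$ can be provable only at $w_n$.

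Let $y_m$ be the statement $\Gamma\vdash Y_{m,m}[w_m]$. By the second family of hypotheses, $Y_{m,n}[w_n]$ is provable exactly when $y_m$ holds. By the third, $Z_n[w_n]$ is provable exactly when $y_m$ holds for some $m\ge n$. By the first,

$$y_n\iff\text{there is no }m>n\text{ such that }y_m.$$

If some $y_n$ holds, then all subsequent statements fail, which makes $y_{n+1}$ hold. If none holds, then $y_0$ holds. Both cases are contradictory. ∎

## 5. Logic programming on cyclic frames

A *Horn program* is a finite context of clauses $(B_1\supset\cdots\supset B_k\supset Q)[x]$, where $k\geq 0$, $Q$ is an atom, and each $B_i$ is $P$, $\Diamond P$ or $\Box P$ for an atom $P$. Its *least model* is the least set of facts $Q[x]$ closed under the clauses, with $\Diamond$ and $\Box$ read as quantifiers over successors.

Our relation computes this model even when recursion passes around a cycle of worlds.

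**Theorem 8 (Least models).** *On any frame, for a Horn program $\Gamma$ with least model $I$, the relation defined by $(*)$ satisfies $\Gamma\vdash Q[w]$ if and only if $Q[w]\in I$.*

*Proof.* By *hyp*, $MI$ and ${\supset}E$, the provable facts are closed under the clauses, so they include $I$.

For the converse, regard $I$ as a classical valuation of the atoms $Q_x$. By $(*)$, it suffices to show that it satisfies every $H_w$. We use induction on $n(w)$, and may assume that $w$ is occupied.

The valuation satisfies $H_x$ for all later $x$, so every fact provable at a later world belongs to $I$. Thus, if the translated premises of a clause in the component of $w$ are true under the valuation, its original premises hold in $I$. Its head then belongs to $I$, as required. ∎

Could we accommodate more frames by abandoning local weakening? When branching is finite, the rules alone already give a wrong answer to a hypothetical query.

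**Theorem 9 (Failure without weakening).** *Suppose that $w$ has finitely many successors, at least two of them internal. For every relation closed under the rules of **CPL**, there are a Horn program $\Gamma$ and atoms $P,R$ such that $\Gamma\vdash(P\supset R)[w]$, although $R[w]$ is not in the least model of $\Gamma,P[w]$.*

*Proof.* Let $u_1\neq u_2$ be internal successors, with paths $u_i=x_{i,0}\prec\cdots\prec x_{i,k_i}=w$. Using distinct atoms throughout, let $\Gamma$ consist of

$$(\Diamond P_{i,j+1}\supset P_{i,j})[x_{i,j}],\qquad(P_{i,0}\supset Q)[u_i],\qquad(Q\supset S_v)[v],\qquad(\Diamond S_v\supset R_v)[w],$$

for $i=1,2$, all $j<k_i$, and all successors $v$ of $w$. Following the clauses along each path gives $\Gamma\vdash(P_{i,k_i}\supset\Diamond Q)[w]$.

Consider the context $\Gamma,\Diamond Q[w]$. If it proves $Q$ at a successor $v$, then it proves $R_v[w]$. If there is no such successor, it proves every $R_v[w]$ by (F2). Either way, $\Gamma\vdash(\Diamond Q\supset R_v)[w]$ for some $v$.

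Choose $i$ with $u_i\ne v$. By (F1), $\Gamma\vdash(P_{i,k_i}\supset R_v)[w]$. But in the least model of $\Gamma,P_{i,k_i}[w]$, the atom $Q$ holds only at $u_i$, so $R_v[w]$ is absent. ∎

## 6. Further de-tethering

Simmons and Toninho also consider an elimination rule $\Diamond E_{bad}$ whose conclusion may lie at any world, and they reject it on grounds of inconsistency. We can say exactly when eliminations of this kind are tenable.

Let $\trianglelefteq$ be any preorder containing $\prec$. Replace $\prec^*$ by $\trianglelefteq$ in the rules and principles of **CPL\***, including the meaning of "reachable" in weakening. Call a relation satisfying the resulting conditions *$\trianglelefteq$-adequate*.

**Theorem 10 (General de-tethering).** *For finite contexts, a $\trianglelefteq$-adequate relation exists if and only if each world $w$ has at most one successor $u$ with $u\trianglelefteq w$.*

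*Proof.* Section 2 uses only that $\prec^*$ is a preorder containing $\prec$. Defining components and later worlds from $\trianglelefteq$ therefore proves sufficiency.

For necessity, suppose that $u_1\neq u_2$ are successors of $w$ with $u_i\trianglelefteq w$. Take distinct atoms $P_1,P_2,Q$, and put $\Gamma_0=\{P_1[u_1],P_2[u_2]\}$.

If $\Diamond Q[w]$ is unbacked in $\Gamma_0,\Diamond Q[w]$, let $\Gamma=\Gamma_0$. Otherwise some successor $v$ proves $Q$ in that context, and we let $\Gamma=\Gamma_0,\neg Q[v]$. In both cases $\Gamma,\Diamond Q[w]\vdash\bot[w]$: by (F2) in the first, and by local weakening at $v$ and $\bot E$ in the second. Hence $\Gamma\vdash\neg\Diamond Q[w]$.

Choose $i$ with $\neg Q[u_i]\notin\Gamma$, and put $X=\neg(P_i\supset Q)$. The context

$$\Gamma,\ \neg\Diamond Q[w],\ (P_i\supset Q)[u_i]$$

proves, in turn, $Q[u_i]$, $\Diamond Q[w]$, $\bot[w]$ and $\bot[u_i]$. The last step uses $u_i\trianglelefteq w$. By ${\supset}I$, $\Diamond I$ and substitution, $\Gamma\vdash\Diamond X[w]$.

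Since $\Gamma$ is a database, (F2) gives a world $y$ with $\Gamma\vdash X[y]$. Add the hypothesis $Q[y]$ if $y=u_i$, and add $\neg P_i[y]$ otherwise. The result is a database that proves both $P_i\supset Q$ and its negation at $y$. This contradicts conservativity. ∎

Taking $\trianglelefteq$ to be the universal relation, we find that unrestricted eliminations are tenable exactly when every world has at most one successor.

## 7. Conclusion

For finite contexts, the reflective rules of **CPL** and **CPL\*** are compatible with the principles of Section 1.2 precisely on flat frames. The obstruction comes from $\Diamond E$, which demands a definite witness even when a possibility has only been assumed. Requiring well-founded derivations removes the cycles, and also admitting infinite contexts removes the infinite chains.

### 7.1 Related work

The closest work is that of Simmons and Toninho [2012], who build on the definitional reflection of Schroeder-Heister [1993]. To our knowledge, converse well-foundedness was the most general condition under which their logics had been defined, and no necessary condition had been proved. Our treatment of internal edges resembles their auxiliary logic **DML** and the reading of modalities as quantifiers in Simpson [1994]. Conservativity as a test of inference rules goes back to Belnap [1962]. Groundedness is modelled on the stable models of Gelfond and Lifschitz [1988]. The word "flat" is borrowed from counter automata [Comon and Jurski 1998].

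Mojtahedi and Sierra Miranda [2025] study models with a classical theory at each accessible world, in which $\Box$ refers to provability at successors. They allow reflexive frames. Their theories are fixed parts of a model, whereas our problem concerns how the theories at different worlds respond to a new hypothesis.

Another line of work asks which directed graphs support a semantic paradox [Rabern, Rabern and Macauley 2013], with recent results by Dyrkolbotn and Walicki [2026] and Zeng [2026]. There sentences receive classical truth values, and with arbitrary sentences every cycle supports a paradox. In our setting hypotheses remain visible around a cycle, and the boundary falls between disjoint and overlapping cycles.

### 7.2 Future work

We have proved uniqueness only for grounded relations, and have not classified the adequate relations on a cycle. Nor have we extended the focused calculus of **CPL\*** to flat frames. Finally, our proofs use excluded middle to decide whether a proposition is backed, and it would be useful to know which of them can be made constructive.

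## References

Aczel, P. 1968. Saturated intuitionistic theories. In *Contributions to Mathematical Logic*. North-Holland.

Belnap, N. 1962. Tonk, plonk and plink. *Analysis* 22.

Comon, H. and Jurski, Y. 1998. Multiple counters automata, safety analysis and Presburger arithmetic. In *Proc. CAV*.

Dyrkolbotn, S. and Walicki, M. 2026. Parity-safe digraphs with countably many ends are kernel-perfect. arXiv:2611.29786.

Gelfond, M. and Lifschitz, V. 1988. The stable model semantics for logic programming. In *Proc. ICLP/SLP*.

Kleene, S. C. 1962. Disjunction and existence under implication in elementary intuitionistic formalisms. *Journal of Symbolic Logic* 27.

Mojtahedi, M. and Sierra Miranda, B. 2025. Provability models. arXiv:2510.06696.

Rabern, L., Rabern, B. and Macauley, M. 2013. Dangerous reference graphs and semantic paradoxes. *Journal of Philosophical Logic* 42.

Schroeder-Heister, P. 1993. Rules of definitional reflection. In *Proc. LICS*.

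Simmons, R. J. and Toninho, B. 2012. Constructive provability logic. arXiv:1205.6402.

Simpson, A. 1994. *The Proof Theory and Semantics of Intuitionistic Modal Logic*. Ph.D. thesis, University of Edinburgh.

Statman, R. 1979. Intuitionistic propositional logic is polynomial-space complete. *Theoretical Computer Science* 9.

Yablo, S. 1993. Paradox without self-reference. *Analysis* 53.

Zeng, Q. 2026. A note on dangerous digraphs without finitary Yablo minors. arXiv:2612.14981.
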